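# Perishable Inventory Systems with Lead Times: Non-Convexity of Base-Stock Policies and Near-Square-Root Regret under Arbitrary Censored Integer Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chao and Shi (2018) proved that the cost of a base-stock policy for perishable inventory with zero lead time is convex, and used this to learn the best level from sales data. They left open positive lead times, nonstationary demand and random lifetimes. We first show that convexity cannot be recovered. For every lead time $L\ge1$ and lifetime $m\ge2$, there are i.i.d. instances with a local minimum that is worse than the global minimum by an arbitrary factor. We then show that, for indivisible goods, learning does not need convexity. For every $\varepsilon>0$, a randomized policy that sees only censored demand has regret $O(T^{1/2+\varepsilon})$ against the best base-stock level below a given bound. This holds for every sequence of integer demands, bounded lead times and bounded lifetimes fixed in advance, with crossing allowed. The exponent $1/2$ cannot be lowered. The policy has very large constants, may discard stock when the holding cost is positive, and may exceed the benchmark's inventory bound by a constant factor. Some extra room is necessary: without it, regret can be $\Omega(T/\log^3T)$.

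*Key words:* inventory, perishable products, lead times, base-stock policy, censored demand, learning algorithms

## 1. Introduction

A blood bank or a grocer orders days before delivery, receives batches of uneven freshness, and faces demand that changes with the season. It records what it sells, but not what it could have sold. The gradient methods used to learn replenishment rules from such records rely on the cost being convex in the base-stock level.

Convexity holds when there is a lead time but no perishing (Janakiraman and Roundy 2004). It also holds when there is perishing but no lead time (Zhang et al. 2018). The latter paper asks what happens when both are present, and whether learning remains possible under nonstationary demand or random lifetimes. This paper treats the three questions together.

### 1.1. Model, Benchmark, and Objective

We study a periodic-review lost-sales system for one indivisible product. Each order has its own arrival and expiry dates, and leaves the system within $n$ periods. Demands, arrival dates and expiry dates form an arbitrary sequence that is fixed in advance and unknown to the firm. This covers every exogenous random process, since one can condition on its realization.

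The benchmark is the best base-stock level in $\{0,\dots,\bar S\}$, chosen in hindsight and run from the first period. We seek the smallest possible growth exponent of the regret.

### 1.2. Main Results and Contributions

**Non-convexity.** Theorem 1 shows that, for every $L\ge1$ and $m\ge2$, the long-run base-stock cost can have arbitrarily bad local minima. This occurs under i.i.d. demand and first-in-first-out (FIFO) issuing, and it persists for smooth demand densities.

**Learning algorithm and regret analysis.** Our main result, Theorem 2, gives regret $O(T^{1/2+\varepsilon})$ for indivisible goods. It requires no convexity, stationarity, mixing, stockout probability or non-crossing condition. The policy may carry a constant multiple of $\bar S$, and it may discard stock if the holding cost is positive.

The main obstacle is that the system need not forget its past. Once the firm stocks less than a benchmark policy, censoring can hide that policy's state for good. Restarting the same level later can then change the cost by an amount linear in $T$. Three ideas overcome this.

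(a) Each unit carries a profit account, and units are ranked by their accounts. The resulting dynamics preserve order, which takes the place of convexity.

(b) Cheap probes look for profit that the firm is missing. Their earnings finance grants of widely separated sizes, which keep temporarily unprofitable units in stock.

(c) Accounts are capped at a random level with a power-law distribution. The fluctuations that cause tracking errors at one cap produce gains at smaller caps, and in expectation the gains are larger.

**The need for extra room.** Theorem 3 gives a system with $L=m=3$ and $\bar S=1$ in which every policy that respects the bound $\bar S$, and does not discard, has regret $\Omega(T/\log^3T)$. Theorem 2 applies to the same system without discarding.

### 1.3. Relevant Literature

**Perishable inventory systems.** Bu et al. (2023) study the asymptotic optimality of base-stock policies, and Chao et al. (2018) give approximation algorithms with lead times. Both assume a known demand law. Liao et al. (2026) apply deep learning to perishable systems.

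**Nonparametric algorithms for inventory models.** For non-perishable products with lead times and i.i.d. demand, see Huh et al. (2009), Zhang et al. (2020) and Agrawal and Jia (2022). Amiri et al. (2026) allow piecewise stationary demand. Non-stochastic demand is treated by Lugosi et al. (2017) for the newsvendor, and by Hihat et al. (2023) and Pineci and Xu (2026) with carry-over. All these models have convex costs. We know of no earlier regret bound of order $T^{1-c}$, $c>0$, that combines perishing, a lead time and arbitrary censored demand.

**Learning with hidden states.** Feige et al. (2017) study competition with finite-state policies whose states cannot be tracked. They prove an upper bound $O(T\log\log T/\log^{1/4}T)$ and a lower bound $\Omega(T/\log^{3/2}T)$. Theorem 2 shows that inventory structure removes this barrier. Theorem 3 adapts their lower-bound idea, which uses the multi-scale noise of Dekel et al. (2014).

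Randomly started probes that stop when they lose money appear in Cesa-Bianchi et al. (2026), for stateless actions with switching costs. We build on that device. The contraction in Lemma 1(a) is due to Crandall and Tartar (1980). Our accounts extend the marginal-unit tracking of Zhang et al. (2018), and resemble the level-set formulation of conservation laws in Brenier (2009).

### 1.4. General Notation

Vector inequalities, $\wedge$, $\vee$ and $(\cdot)^+$ are componentwise, and $|x|$ is the $\ell_1$ norm. Constants $c$ and $C$, and those in $O(\cdot)$, never depend on $T$ or on the input sequence. "Time $t$" means the start of period $t$.

## 2. Perishable Inventory Systems with Lead Times and Censored Demand

The order placed in period $t$ forms a *batch*. An *input sequence* specifies three things:

- an integer demand $d_t\ge0$ for each period;
- arrival and expiry periods for each batch $t$, with $t\le\text{arrival}\le\text{expiry}\le t+n-1$;
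- for each period, the order in which on-hand batches are issued, such as FIFO or its reverse.

A fixed lead time $L$ and lifetime $m$ correspond to $n=L+m$.

**System dynamics.** The system starts empty. Each period proceeds as follows.

(a) The firm orders, and the batches that are due arrive.

(b) The firm may discard on-hand units at cost $\theta$ each.

(c) Demand is served in the issuing order, and each lost sale costs $p$.

(d) Each unit left on hand costs $h$, and each unit that expires costs a further $\theta$.

The firm knows $n,\bar S,T$ and the costs. It observes its sales, and the arrivals, expiries and issuing order of its own stock. We call $pd_t$ minus the period's cost the *profit*. Outside Section 3, we scale costs so that $\max\{p,h+\theta\}\le1$.

**The class of base-stock policies.** Policy $S$ never discards, and raises the inventory position (stock on hand plus on order) to $S$ in every period. The regret of a policy is
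$$\mathcal R_T=\mathbb E[\text{its total cost}]-\min_{S\in\{0,\dots,\bar S\}}\{\text{total cost of policy }S\}.$$

Let $x\in\mathbb Z_+^n$ count the units in each batch after ordering, indexed by the age of the order. During period $t$ each unit meets a *fate* $o$: it is sold, it expires, or it is kept in a specified batch. Fate $o$ earns a profit $c_t(o)\in[-1,1]$. Let $\Psi_t(x)$ count the units meeting each fate.

A base-stock policy reorders sold and expired units. Writing $e_o$ for the unit vector of the batch in which a unit with fate $o$ next appears, its next state and its profit are
$$\Phi_t(x)=\sum_o\Psi_{t,o}(x)\,e_o,\qquad f_t(x)=\sum_o\Psi_{t,o}(x)\,c_t(o).$$
A *trajectory* on an interval is a sequence with $x_{t+1}=\Phi_t(x_t)$.

**Lemma 1.** *The maps $\Psi_t$ and $\Phi_t$ preserve order and the total number of units. Moreover:*

*(a) $|(\Psi_tx-\Psi_ty)^+|\le|(x-y)^+|$, and the same holds for $\Phi_t$.*

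*(b) If $x\le y$, then $|f_t(y)-f_t(x)|\le|y-x|$, and a firm holding $y$ can compute $\Psi_t(x)$ from its observations.*

*(c) If $|(\Phi_tx-\Phi_ty)^+|=|(x-y)^+|$, then $\Phi_t(x\wedge y)=\Phi_tx\wedge\Phi_ty$, $\Phi_t(x\vee y)=\Phi_tx\vee\Phi_ty$, and $f_t(x)+f_t(y)=f_t(x\wedge y)+f_t(x\vee y)$.*

All proofs are in the Electronic Companion.

## 3. Non-Convexity for Base-Stock Policies

In this section the lead time and lifetime are fixed, issuing is FIFO, and demand is i.i.d. Quantities may be real. Let $\mathcal C(S)$ be the long-run average expected cost of level $S$, defined as a limit superior.

**Theorem 1.** *Fix $L\ge1$, $m\ge2$, $\kappa>1$, and $h,\theta\ge0$ with $h+\theta>0$. Let $n=L+m$. There are a penalty $p$ and a demand law on $\{2,2m+1\}$ such that*
$$\mathcal C(2n+1)<\min\{\mathcal C(2n),\mathcal C(2n+2)\},\qquad \min_{2n\le S\le2n+2}\mathcal C(S)>\kappa\,\mathcal C\big(n(2m+1)\big).$$
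*The same inequalities hold for every demand law on $[0,\infty)$ that is close enough in 1-Wasserstein distance, including laws with smooth positive densities.*

The range of $(L,m)$ is sharp. For $L=0$ the cost is convex by Zhang et al. (2018). For $m=1$ all stock travels in one batch, so the cost is a multiple of a newsvendor cost plus a constant.

The cause is clumping. A demand spike gathers the safety stock into one batch, which then expires and is reordered as a whole. Additional stock joins that batch, and is in transit exactly when shortages occur.

## 4. Nonparametric Algorithm: Account-and-Probe Policy (APP)

### 4.1. Tokens and Accounts

APP manages *tokens*. Each token occupies a batch and is reordered when it is sold or expires. Given a ranking of the tokens, let $x^{(j)}$ be the stock vector of the first $j$. By Lemma 1, $\Psi_t(x^{(j)})-\Psi_t(x^{(j-1)})$ is a unit vector. It defines the fate and the profit of token $j$. A token is therefore unaffected by those ranked below it.

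In an *account step*, tokens are ranked by decreasing account, and each adds its profit to its account. Let $Z(a)$ be the stock vector of the tokens with accounts above $a$. However ties are broken, the step produces
$$Z^+(a)=\sum_o\Psi_{t,o}\big(Z(a-c_t(o))\big)\,e_o. \tag{1}$$
Write $Z\preceq Z'$ if $Z(a)\le Z'(a)$ for all real $a$. Equivalently, within each batch the tokens of $Z$ can be matched to distinct tokens of $Z'$ with accounts at least as large. By (1), *the account step preserves $\preceq$ and commutes with adding a constant to all accounts*.

### 4.2. The Policy

Fix $\varepsilon\in(0,1/2)$, and let $K\ge\bar S$ be a power of two. Define the constants
$$\gamma=\lceil2/\varepsilon\rceil,\quad \nu=\lceil40(\gamma+3)^K/\varepsilon\rceil,\quad P=(\nu+1)^{\nu+1},\quad c_0=\frac1{32(\nu+1)P},\quad W=(n+\nu+1)K.$$
Let $F$ be the least power of two with $F^\nu\ge T$. Put
$$B=\sqrt T,\qquad Q_k=F^{7(\gamma+3)^{K-k}}\quad(1\le k\le K).$$

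A *block* is an interval $\{jF^i+1,\dots,(j+1)F^i\}$ with $0\le i\le\nu$. A *profile* is one of the $P$ vectors $(g_0,\dots,g_\nu)\in\{1,F,\dots,F^\nu\}^{\nu+1}$. A batch is *live* if it has not expired and demand was below $W$ in every earlier period in which it was on hand.

---

**Algorithm 1. Account-and-Probe Policy (APP)**

**Initialization.** Draw $i\in\{0,\dots,\lceil\log_2(128K^3Q_1T^{1/\gamma})\rceil\}$ with probability proportional to $2^{\gamma i}$. Set
$$\lambda=2^iF^6Q_1B,\qquad B_k=\lambda/Q_k,\qquad q_k=\frac{c_0B}{nK^2B_k}.$$
Draw independent coins $\xi_1,\dots,\xi_T$ with $\mathbb P(\xi_t=1)=1/B$. Begin the first *cycle* with no tokens.

Tokens belong to the *core* or to a *probe*. The core ranks first, followed by the probes in decreasing order of the length of their blocks.

**Core.** In each period, perform an account step. Reduce accounts above $\lambda$ to $\lambda$, and call the amount removed a *dividend*. Delete tokens with nonpositive accounts. In each batch, keep at most $K$ tokens, those with the largest accounts.

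**Probes.** At the start of each cycle, independently *reserve* each block with probability $1/(4(\nu+1))$ and assign it a uniformly random profile.

Suppose $\xi_t=1$, and the smallest reserved block containing $t$ exists and has no running probe. Draw $v$ uniformly from $\{v\in\mathbb Z_+^n:1\le|v|\le K\}$. If $v$ is supported on live batches, start a probe of that block with tokens $v$.

The probe's *balance* is one plus its tokens' cumulative profit. After its $u$-th period it stops if any of the following holds:

- its balance is below $g_i$ for some $i$ with $F^i\le u$;
- its balance is at least $B$;
- its block ends.

Its tokens are then deleted, and its *credit* is its final balance plus $K$.

**Alarm.** A *rise* is an interval within a cycle on which the core's stock vector $z$ is a trajectory, together with a trajectory $y\ge z$ with $|y-z|\le K$. Its *height* is $\sum_t(f_t(y_t)-f_t(z_t))$. It is *visible* if $y$ never exceeds the stock vector of all tokens.

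Sound an alarm at the end of the first period $t$ in which the cycle's total credit reaches $B$, or a visible rise reaches height
$$H_1=2F(\nu+1)(2N+n)K,\qquad\text{where }N=\lceil4PF^2B\rceil.$$
Cancel all probes, and start no more until the next cycle begins at time $t+n$.

**Grant.** At the start of each cycle after the first, select index $k$ with probability $q_k$, and none with the remaining probability. If $k$ is selected, fill every live batch to $K$ core tokens, using new tokens with account zero. Then add $B_k$ to every core account, up to the cap $\lambda$.

---

A running probe has balance at least one, so every credit is positive. There are never more than $W$ tokens.

### 4.3. Implementation with Physical Orders

Tokens may be created in old batches, so the firm must order ahead. Call period $r$ *preparatory* if some $t\in[r,r+n-1]$ has $\xi_t=1$ or begins a cycle other than the first. In a preparatory period, the firm orders $(n+1)W$ units and discards nothing. In any other period, it orders one unit per token in the newest batch, and discards the on-hand units in excess of the tokens in each batch.

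**Proposition 1.** *This rule implements APP from the firm's observations, with inventory position at most $n(n+1)W$. The firm's profit is at least the tokens' profit minus $C(\sum_t\xi_t+\#\text{alarms})$. If $h=0$, the same is true without discarding.*

## 5. Performance Analysis of APP

**Theorem 2.** *In the model of Section 2, for every $\varepsilon\in(0,1/2)$ there is a constant $C=C(\varepsilon,n,\bar S)$ such that, for all $T\ge2$ and every input sequence, APP satisfies*
$$\mathcal R_T\le C\,T^{1/2+\varepsilon}.$$
*Its inventory position is bounded independently of $T$, and it need not discard if $h=0$.*

The exponent $1/2$ is best possible. Take $n=\bar S=1$, $h=0$, $p=\theta=1$, and fair coin flips as demands. Every policy has nonpositive expected profit, while the better of levels 0 and 1 in hindsight earns $\Omega(\sqrt T)$.

In the analysis we may assume that $T$, and hence $F/\log T$, exceeds any given constant. The first step shows that the probes pay for the grants and miss no large rise.

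**Proposition 2.** *Conditional on any $\lambda$:*

*(a) The expected total amount granted is at most the expected total credit, and the expected number of alarms is $O(\sqrt T)$.*

*(b) With probability at least $1-T^{-4}$, no cycle contains a rise of height $H$ or more, where $H=O(F^4B\log T)$.*

### 5.1. A Bridging System with Reflected Accounts

Let $x^*$ be the trajectory of the best level. For $b>0$, the *$b$-system* gives each unit of $x^*$ an account, initially zero. In each period it performs an account step and then projects every account onto $[0,b]$. It never deletes a token. Amounts removed at $b$ are dividends, and amounts added at $0$ are *bailouts*.

Let $G(b)\in[0,KT]$ be its total bailout. Summing the accounts gives
$$\text{dividends of the $b$-system}\ \ge\ \sum_tf_t(x_t^*)+G(b)-Kb. \tag{2}$$
So this system beats the benchmark by about $G(b)$. The firm cannot observe it, but the core nearly matches its dividends. Set $Q_{K+1}=1$, $B_{K+1}=\lambda$ and $b_k=B_k/(128K^3)$.

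**Proposition 3.** *Conditional on any $\lambda$, the core's expected dividends are at least the dividends of the $\lambda$-system minus*
$$C+\frac CF\Big(\lambda+\sum_{k=1}^{K+1}Q_k^{-\gamma}G(b_k)\Big).$$

The law of $\lambda$ is chosen so that, in expectation, the gain $G(\lambda)$ in (2) absorbs the sum in Proposition 3.

## 6. Systems with a Binding Capacity

**Theorem 3.** *Let $L=m=3$, $\bar S=1$, $h=0$ and $p=\theta=1$. There is $c>0$ such that, for all large $T$, every randomized policy that keeps its inventory position in $\{0,1\}$ and does not discard has*
$$\mathcal R_T\ge c\,T/\log^3T$$
*on some demand sequence in $\{0,1\}^T$.*

In the construction, a single unit serves every second demand opportunity, and one of the two interleaved streams is slightly better. After a pause, the firm cannot tell which stream it has rejoined. Extra room would let it serve both.

## 7. Concluding Remarks

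A lead time destroys the convexity of the perishable base-stock cost. For indivisible goods it leaves the optimal regret exponent at $1/2$, provided that the firm has extra room and can discard when holding is costly.

Theorem 2 identifies an exponent and is not a practical procedure. Its constant grows extremely fast with $\bar S$ and $1/\varepsilon$, and the alarm test enumerates trajectories. The benchmark is the best base-stock policy, not the best of all policies. Three questions remain open: whether $T^\varepsilon$ can be removed, whether the constant can be polynomial in $n$ and $\bar S$, and what the exponent is for divisible goods.

---

# Electronic Companion

## Proof of Lemma 1

Sales are the minimum of $d_t$ and the on-hand stock. An on-hand batch $i$ retains $\big(x_i-(d_t-\sum_jx_j)^+\big)^+$ units, where the sum runs over on-hand batches issued before $i$. Both quantities are nondecreasing in $x$, and every unit has exactly one fate. This proves the first assertion.

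For (a), $\Psi_t(x\vee y)\ge\Psi_tx\vee\Psi_ty$ gives $|(\Psi_tx-\Psi_ty)^+|\le|x\vee y|-|y|$. The same argument applies to $\Phi_t$.

For (b), $\Psi_ty-\Psi_tx$ is nonnegative and has size $|y-x|$. Also, replacing $d_t$ by the sales of $y$ does not change $\Psi_t(x)$.

For (c), the hypothesis says that $|\Phi_tx\wedge\Phi_ty|=|x\wedge y|$. Hence equality holds throughout
$$|x\wedge y|=|\Psi_t(x\wedge y)|\le|\Psi_tx\wedge\Psi_ty|\le|\Phi_tx\wedge\Phi_ty|.$$
By monotonicity, both maps preserve this meet. Since $|u\vee v|=|u|+|v|-|u\wedge v|$, they also preserve the join. Finally, $f_t$ is linear in $\Psi_t$. ∎

## Proof of Theorem 1

Let $r_t$ be sales plus outdates in period $t$, with $r_0=S$ and $r_t=0$ for $t<0$. Under FIFO,
$$r_t=\max\{a_t,\min(d_t,y_t)\},\qquad y_t=S-\sum_{i=1}^Lr_{t-i},\qquad a_t=S-\sum_{i=1}^{n-1}r_{t-i}.$$
Here $y_t$ is the on-hand stock. With $k=L+1$, the latest arrival gives $y_t\ge r_{t-k}$.

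*Step 1: under constant demand $d>0$, with $S\ge nd$, shortages cease within a bounded time from any state.* If $y_t<d$, then $r_{t-k}<d$, so period $t-k$ was also short. It therefore suffices to bound $J$ when periods $t,t+k,\dots,t+Jk$ are all short.

The carry-over $\ell_s=S-\sum_{i=0}^Lr_{s-i}$ vanishes in those periods. Summing over $t<s\le t+Jk$ gives $\sum r_s=JS$, so at least $J(S-kd)\ge Jd$ units expire. Each shifted sum $\sum r_{s-i}$ with $i\le L$ is at least $(J-1)S$, so $\sum\ell_s\le kS$. Since $m\ge2$, a unit expiring in period $s$ is counted in $\ell_{s-1}$. Hence $J\le kS/d$.

Now let demand equal $D=2m+1$ (a *spike*) with probability $\delta$, and 2 otherwise. Let $p=A/\delta$ for a constant $A$.

*Step 2: the level $nD$.* A long run of spikes occurs almost surely. By Step 1 it eventually gives $r_t\ge D$ in every period, and then $a_t\le D$ and $r_t=D$. After $n-1$ such periods, $a_t=r_t=D$ and $y_t=mD$ forever. No further sale is lost, so $\mathcal C(nD)\le(hm+\theta)D$.

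*Step 3: the levels $S=2n+e$, with $0\le e\le2$.* A long run of 2's gives $k$ consecutive removals of at least 2. Because $y_t\ge r_{t-k}$, all later removals are at least 2. We work in this regime.

After $n$ consecutive demands of 2, the last $n$ removals sum to $S$. To see this, note that the identity is equivalent to $r_t=a_t$. Once it holds, $a_{t+1}=r_{t+1-n}\ge2$, so it persists. If it fails $n-1$ times, those removals equal 2, and the next period has $a_t=2+e$.

A spike that follows such a run finds $y_t\ge2m$, so $r_t\ge2m$. During the next $n-1$ demands of 2,
$$a_s\le S-2m-2(n-2)\le2,$$
so $r_s=2$. The removals then repeat the pattern $(2+e,2,\dots,2)$ with period $n$ until the next spike. In this pattern $e$ units expire every $n$ periods. The on-hand stock is $2m$ in $L$ phases and $2m+e$ in the other $m$.

The pattern is in force for all but an $O(\delta)$ fraction of periods, and each phase has frequency $1/n+O(\delta)$. The current demand is independent of the state. So, for fixed $A$ and uniformly in $e$,
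$$\mathcal C(2n+e)=h(2m-2)+\frac{(hm+\theta)e+A\big(L+m(1-e)^+\big)}n+O(\delta).$$
Choose $A$ with $Am>hm+\theta$ and $AL/n>\kappa(hm+\theta)D$, and then choose $\delta$ small. Both inequalities follow.

*Step 4: nearby laws.* For the levels considered, Steps 2 and 3 give finite demand strings of positive probability after which the state does not depend on the past. Couple a second demand law to the first, with mean absolute difference $\eta$. The cost in period $t$ is Lipschitz in the last $M$ demands, uniformly over the state $M$ periods earlier. Hence the two long-run costs differ by at most
$$C_M\,\eta+C\,\mathbb P(\text{the relevant string does not occur in $M$ periods}).$$
Take $M$ large and then $\eta$ small. ∎

## Proof of Proposition 1

Tokens are created only at times $t$ for which all periods in $[t-n+1,t]$ are preparatory. Every batch that is live at such a time was ordered with $(n+1)W$ units and has lost fewer than $W$ per period. It therefore still has at least $W$ units. For the same reason, the firm can tell from its sales which batches are live.

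By monotonicity, the physical stock always dominates the tokens' stock vector. Lemma 1(b) then supplies every quantity that APP uses. No order exceeds $(n+1)W$, which bounds the position.

Each preparatory period changes the profit by $O(1)$. In other periods the two profits differ only by the discarding cost. Excess units arise only from preparatory orders and deleted tokens, so there are $O(\sum\xi_t+\#\text{alarms})$ of them in total.

If $h=0$ and nothing is discarded, physical sales are at least token sales. The extra outdates are again bounded by the number of excess units. ∎

## Proof of Proposition 2

We first record a fact about live batches. Suppose a trajectory of size at most $W$ has run since a batch was ordered, and still has stock in that batch. Then the batch is live, because leftover stock in a period implies that demand was below $W$.

**Lemma EC.1.** *Condition on the history at the start of a block $I$, with no alarm yet in the current cycle. Let $w$ be the stock vector of the core and the running probes, continued through $I$ without new probes or alarms. Suppose that on some subinterval of $I$, $w$ is a trajectory, and a trajectory $y\ge w$ with $|y-w|\le K$ gains at least $(2N+n)K$ over $w$. Then, with probability at least $2c_0$, either an alarm sounds before the last period of $I$, or the cycle's credit reaches $B$ by the end of $I$.*

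*Proof.* Remove the first $n$ periods of the subinterval. Then $y$ is supported on live batches and still gains at least $2NK$. Let $Y_r$ be its gain before period $r$. For $0\le j<2N$, let $s_j$ be the last time with $Y_r\le jK$. Since $Y$ moves by at most $K$ per period, these times are distinct. Call their set $\mathcal G$. Within the subinterval,
$$1+Y_{s+u}-Y_s\ \ge\ \#\big(\mathcal G\cap[s,s+u)\big)\qquad(s\in\mathcal G,\ u\ge1). \tag{EC.1}$$

Give each $s_j$ with $j<N$ the profile whose entry $g_i$ is the largest power of $F$ not exceeding $\#(\mathcal G\cap[s_j,s_j+F^i))$. Some profile $g$ is shared by a set $\mathcal G'$ of at least $N/P\ge4F^2B$ of these times. Any interval of length $F^i$ contains fewer than $Fg_i$ points of $\mathcal G'$, as one sees from its first such point.

With probability $8c_0$, the block $I$ is reserved with profile $g$. Assume this. No larger block can start a probe during $I$, so the tokens ranked above the probes of $I$ are exactly $w$.

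Call $s\in\mathcal G'$ *free* if no smaller reserved block contains it. Each point fails to be free with probability at most $1/4$. By Markov's inequality, at least $2F^2B$ points are free with probability at least $1/2$. Condition on such reservations.

Consider a probe of $I$ started at $s\in\mathcal G'$ with tokens $y_s-w_s$. By (EC.1), it passes every profile test until its balance reaches $B$. Call this a *correct* probe.

Any probe of $I$ that lasts $u\in(F^i,F^{i+1}]$ periods had balance at least $g_i$ one period before stopping. Its credit is therefore at least $g_i$, and it covers fewer than $F^2g_i$ points of $\mathcal G'$. A probe that lasts one period obstructs no later start.

If the conclusion of the lemma fails, the total credit is below $B$. So at least $F^2B$ free points find $I$ without a running probe, and none of them starts a correct probe. Each does so with conditional probability at least $1/(B(K+1)^n)$. The probability of failure is thus at most $\exp(-F^2/(K+1)^n)\le1/2$. Multiplying the three probabilities gives $2c_0$. ∎

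Condition on the start of a cycle. The core's evolution without further grants is now deterministic, and so are its rises. We also use the fact that every interval is a disjoint union of at most $2F(\nu+1)$ blocks.

*Part (a).* If this evolution has no rise of height at least $H_1$, an alarm can sound only when the credit reaches $B$. Otherwise, take such a rise that ends earliest. It contains a block $I$ on which the gain is at least $(2N+n)K$.

With probability at least $3/4$, no larger block containing $I$ is reserved. In that case $w=z$ in Lemma EC.1. Any alarm before the last period of $I$ must be caused by credit. So the credit reaches $B$ with probability at least $c_0$. In both cases,
$$\mathbb E[\text{credit of the cycle}]\ge c_0B\cdot\mathbb P(\text{the cycle has an alarm}). \tag{EC.2}$$

An alarm leads to an expected grant of at most $\sum_kq_k\,nKB_k=c_0B$. Summing (EC.2) over cycles proves the first claim. The total credit is $O(T)$, so (EC.2) also bounds the expected number of alarms by $O(T/B)$.

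*Part (b).* Let $H_2=(K+1)(\nu+1)(2H_1+K)$. Suppose a rise $y$ gains at least $H_2$ on a block $I$, and define $w$ as in Lemma EC.1.

At most $\nu$ probes are running at the start of $I$, so $I$ splits into at most $\nu+1$ intervals on which $w$ is a trajectory. On each, $|(y-w)^+|$ is nonincreasing and at most $K$. Delete the at most $K(\nu+1)$ periods in which it decreases under $\Phi_t$. At most $(K+1)(\nu+1)$ intervals remain. On each of them, Lemma 1(c) shows that $y\wedge w$ and $y\vee w$ are trajectories, and that
$$f_t(y)-f_t(z)=\big[f_t(y\wedge w)-f_t(z)\big]+\big[f_t(y\vee w)-f_t(w)\big].$$

On some interval, one of the two brackets sums to at least $H_1$. If it is the first, there is a visible rise whenever $I$ is reserved. If it is the second, Lemma EC.1 applies. Either way, an alarm sounds by the end of $I$ with conditional probability at least $c_0$.

Let $M=\lceil5\log T/c_0\rceil$ and $H_3=M(2F(\nu+1)H_2+K)$. A rise of height at least $H_3$ contains $M$ disjoint blocks, each with gain at least $H_2$. So the earliest such rise ends without an alarm with probability at most $(1-c_0)^M\le T^{-5}$.

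The periods between the alarm and the next cycle add at most $nK$ to any height. Take $H=H_3+(n+1)K$, and apply a union bound over cycles. ∎

## Proof of Proposition 3

Fix $\lambda$. Put $R_0=0$ and $R_k=F^6B_k$ for $1\le k\le K$. Thus $R_K=\lambda/F$.

Cut the horizon into *windows* that share their endpoints. A window ends as soon as, for some $k\le K$, the bailouts of the $b_k$-system within it reach $\lambda Q_k^\gamma$. The number of windows satisfies
$$N_w\le1+\sum_{k=1}^K\frac{G(b_k)}{\lambda Q_k^\gamma}. \tag{EC.3}$$

The *target* is the $\lambda$-system, modified so that each account $a$ is replaced by $(a-R_K)^+$ at the start of each window. It is deterministic. Within a window, denote it by $Z_r$ and its sorted accounts by $a_1(r)\le a_2(r)\le\cdots$, with $a_0(r)=0$. Each $a_j$ moves by at most one per period.

The *shortfall* $\sigma_r$ is the least $\sigma\ge0$ such that
$$Z_r^{\rm core}(a-\sigma)\ge Z_r(a)\quad\text{for all }a\ge\sigma.$$
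Equivalently, match target and core tokens within each batch in decreasing order of account, counting a missing core token as zero. Then $\sigma_r$ is the largest excess of a target account over its match, or zero if there is none.

Since $x^*$ is supported on live batches, *a grant $B_k$ reduces a shortfall $\sigma$ to at most $(\sigma-B_k)^+$*. All intervals below lie within one window.

**Lemma EC.2.** *On the event in Proposition 2(b), the shortfall increases by at most $\rho:=F^5B$ over any part of a cycle.*

*Proof.* A cycle splits into at most $nK+1$ intervals in which core tokens are deleted only at the end. Consider part of one such interval, with initial shortfall $\sigma$.

Add auxiliary tokens $(x^*-z)^+$ with account zero. Rank them below the core, and among themselves by account. After each step, raise their negative accounts to zero. We claim that their accounts stay below $3KH$.

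Let $S_j$ be the sum of the $j$ largest auxiliary accounts, and let $\tau_j=3H\sum_{i\le j}(K+1-i)$. Suppose $t$ is the first time at which $S_j\ge\tau_j$ for some $j$. Let $s<t$ be the last earlier time with $S_j\le\tau_j-H$. On $[s,t-1]$ we have $S_j>\tau_j-H-K$, and $S_i\le\tau_i$ for all $i$.

On that interval, the $j$-th largest account therefore exceeds $3H(K+1-j)-H-K$. The next one, if there is one, is below $3H(K-j)+H+K$. So the top $j$ tokens remain the top $j$ and are never raised to zero. Together with the core, they form a rise of height $S_j(t)-S_j(s)\ge H$. This is a contradiction, and so $S_1<\tau_1=3KH$.

Now add $\sigma+3KH$ to the core accounts and $\sigma$ to the auxiliary accounts. The combined system is ranked by account, so it performs account steps. Initially it dominates the target.

The end-of-period adjustments preserve this domination. They leave all combined accounts nonnegative, and they reduce an account only to a value of at least $\lambda$. At the end, every combined account above $\sigma+3KH$ belongs to a core token with a positive account. Keeping only $K$ tokens per batch does no harm, since $|x^*|\le K$.

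The shortfall thus grows by at most $3KH$ per interval. Finally, $3KH(nK+1)\le F^5B$ for large $T$. ∎

A level $u$ is *clear* on $[s,t]$ if every target account stays at distance more than one from $u$. The number of accounts below $u$ is then constant on $[s,t]$.

**Lemma EC.3.** *Suppose $u\ge\sigma_s$ is clear on $[s,t]$, with $k$ accounts below it. Then $\sigma_t\le\max\{\sigma_s,a_k(t)\}$. If also $u\le\lambda$, the core's dividends on $[s,t]$ are at least the target's dividends minus $K\sigma_s$.*

*Proof.* The target tokens above $u$ form a system $U$ that evolves on its own and receives no bailout. Let $U^-$ start from $U$ with all accounts lowered by $\sigma_s$, and evolve by account steps with cap $\lambda$. By monotonicity, $U^-$ stays between $U$ lowered by $\sigma_s$ and $U$ itself. In particular, its accounts stay positive.

The core dominates $U^-$ at time $s$. Account steps, capping, deletions and grants all preserve this. The first claim follows.

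Domination also shows that the core pays at least the dividends of $U^-$. The systems $U$ and $U^-$ have the same stock vectors, so they earn the same profit. The total account of $U^-$ starts at most $K\sigma_s$ lower and ends no higher. Its dividends are therefore at least those of $U$ minus $K\sigma_s$. Tokens below $u\le\lambda$ pay no dividend. ∎

**Lemma EC.4.** *Let $1\le k\le K+1$, and let $\Lambda$ be the bailout of the $b_k$-system on an interval. The interval can be cut into at most $C(\lambda+\Lambda)/B_k$ pieces such that, on each piece, every range of levels of length $B_k/4$ contains a clear level.*

*Proof.* Write $b=b_k$ and $\Delta=8K^2b=B_k/(16K)$. Fix $v\in[0,\lambda]$. Let $Z'$ be the $b$-system shifted so that its accounts lie in $[v-b,v]$, and put
$$E=\int|(Z'(a)-Z(a))^+|\,da.$$
This equals the sum of $(a'-a)^+$ over accounts matched in sorted order within each batch.

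An account step does not increase $E$. To see this, use (1), change variables separately for each fate, and apply Lemma 1(a). Since $v\le\lambda$, the projections increase $E$ by at most the bailout of $Z'$.

The quantity $V_v=\sum_{j\ge1}(v-a_j)^+$ satisfies $V_v-Kb\le E\le V_v$. The sum of the $j$ smallest accounts is $A_j=\max_{v\in[0,\lambda]}(jv-V_v)$. Hence, on any subinterval $[s,t]$ with bailout $\Lambda'$,
$$A_j(t)\ge A_j(s)-Kb-\Lambda'\quad\text{for all }j. \tag{EC.4}$$

End a piece when some $a_j$ first differs by more than $\Delta$ from its value at the start of the piece. Some $A_j$ has then changed by more than $\Delta/2$. There are two cases.

- If $\Lambda'\le\Delta/(8K)$, then (EC.4) forces that change to be upward, and $\sum_jA_j$ rises by at least $\Delta/4$.
- If $\Lambda'>\Delta/(8K)$, then $\sum_jA_j$ falls by at most $\Delta/8+K\Lambda'$.

In both cases, the change in $\sum_jA_j$ plus $4K\Lambda'$ is at least $\Delta/4$. Since $0\le\sum_jA_j\le K^2\lambda$, there are at most $1+(4K^2\lambda+16K\Lambda)/\Delta$ pieces.

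On a piece, the levels that are not clear have total length at most $K(2\Delta+4)<B_k/4$. ∎

For $k\le K$, the definition of a window bounds the number of pieces by $M_k=CQ_k^{\gamma+1}$. We have $Q_k\ge F^7$, and $Q_{k-1}=Q_k^{\gamma+3}$ for $k\ge2$. So for large $T$,
$$M_kR_{k-1}\le B_k/4. \tag{EC.5}$$

We next define a good event. Fix times $s'<t$ in a window and an index $1\le k\le|x^*|$. Let $\mu(r)=\min_{r\le r'\le t}a_k(r')$. Call a cycle start $r\in(s',t]$ *critical* if the shortfall just before the grant is at most $\mu(r)+B_k/4$.

The function $\mu$ is deterministic, so criticality is decided before the grant is drawn. The probability that $\lceil5\log T/q_k\rceil$ critical starts occur before any of them receives the grant $B_k$ is therefore at most $T^{-5}$.

Let $\mathcal E$ be the event that this happens for no triple $(s',t,k)$, and that the event in Proposition 2(b) holds. Then $\mathbb P(\mathcal E^c)=O(T^{-3})$.

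**Lemma EC.5.** *On $\mathcal E$, if $u\ge\sigma_s$ is clear on $[s,t]$ with $k$ accounts below it, then $\sigma_t\le\sigma_s+R_k$.*

*Proof.* We use induction on $k$. Lemma EC.3 settles the case $k=0$, and also the case $a_k(t)\le\sigma_s+R_k$. Assume neither holds. We first find a time $r\in[s,t]$ with
$$\sigma_r\le\mu(r)-B_k/2\qquad\text{and}\qquad\sigma_r\le\sigma_s+R_k-B_k. \tag{EC.6}$$

If $\mu(s)\ge\sigma_s+B_k/2$, take $r=s$. Otherwise, for $1\le i\le F^6-1$, let $v_i=\sigma_s+iB_k$, and let $r_i>s$ be the first time with $\mu(r_i)\ge v_i$. Then $a_k(r_i-1)<v_i$, so $a_k(r_i)\le v_i+1$. Lemma EC.3 gives $\sigma_{r_i}\le v_i+1$.

Suppose the first inequality of (EC.6) fails throughout $[r_1,r_{F^6-1}]$. Then $\sigma_{r_{i+1}}>v_i+B_k/2$ for each $i\le F^6-2$. By Lemma EC.2, the interval $(r_i,r_{i+1}]$ contains at least
$$\big\lfloor(B_k/4-1)/\rho\big\rfloor\ge B_k/(8\rho)$$
cycle starts at which the shortfall is still at most $v_i+B_k/4$. These starts are critical. Their total number is at least $(F^6-2)B_k/(8F^5B)$, which exceeds $\lceil5\log T/q_k\rceil$ for large $T$.

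On $\mathcal E$, some critical start $r\in(r_1,r_{F^6-1}]$ therefore receives the grant $B_k$. Since $\mu(r)\ge B_k$, this gives $\sigma_r\le\mu(r)-3B_k/4$, a contradiction. So the first inequality of (EC.6) holds at some $r\le r_{F^6-1}$. The second follows from $\mu(r)\le\sigma_s+R_k-B_k+1$.

Now cut $[r,t]$ into at most $M_k$ pieces by Lemma EC.4. Each piece has a clear level $u'\in[\sigma_r+B_k/4,\ \sigma_r+B_k/2]$. By (EC.6), $a_k$ lies above $u'$, so at most $k-1$ accounts lie below it.

Apply the induction hypothesis to the pieces in order. Each adds at most $R_{k-1}$ to the shortfall. By (EC.5), the shortfall at their endpoints stays at most $\sigma_r+B_k/4\le u'$, so each application is valid. Thus $\sigma_t\le\sigma_r+B_k/4\le\sigma_s+R_k$. ∎

We now complete the proof of Proposition 3. Work on $\mathcal E$. The first window starts with shortfall zero. Lemma EC.5 with $u=\lambda+2$ gives $\sigma_r\le R_K$ throughout it. Lowering the target by $R_K$ returns the shortfall to zero, so the same bound holds in every window.

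Cut each window by Lemma EC.4 with $k=K+1$. This produces at most $C(N_w+G(b_{K+1})/\lambda)$ pieces in all. Each has a clear level in $[\lambda/2,\lambda]$, which is at least $R_K$. By Lemma EC.3, the core's dividends fall short of the target's by at most $KR_K$ per piece.

It remains to compare the target with the $\lambda$-system. The target is dominated by that system and has the same stock vectors. So it earns the same profit, receives at least as much in bailouts, and ends with no larger total account. Summing accounts shows that its dividends are smaller by at most $KR_KN_w$.

The total loss on $\mathcal E$ is therefore at most $CR_K(N_w+G(b_{K+1})/\lambda)$. Substitute $R_K=\lambda/F$ and (EC.3). Off $\mathcal E$ the loss is at most $KT$, which adds $O(1)$ in expectation. ∎

## Proof of Theorem 2

A deleted core token has account at least $-1$, and each alarm leads to at most $nK$ new core tokens. Hence the core's profit is at least its dividends, minus the grants, minus $nK\cdot\#\text{alarms}$.

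A stopped probe earns its credit minus $K+1$, and a cancelled or unfinished probe earns a nonnegative amount. Since $\mathbb E\sum_t\xi_t=\sqrt T$, Propositions 1 and 2(a) give
$$\mathbb E[\text{profit of APP}]\ge\mathbb E[\text{core dividends}]-O(\sqrt T).$$
Combining this with (2) and Proposition 3,
$$\mathcal R_T\le O(\sqrt T+\mathbb E\lambda)-\mathbb EG(\lambda)+\frac CF\sum_{k=1}^{K+1}Q_k^{-\gamma}\,\mathbb EG(b_k). \tag{EC.7}$$

Write $b_k=\lambda/Q$, where $Q=128K^3Q_k$ is a power of two. If $\ell$ and $\ell/Q$ are both possible values of $\lambda$, then $\mathbb P(\lambda=\ell)=Q^\gamma\,\mathbb P(\lambda=\ell/Q)$. By the choice of the range of $i$, the remaining values of $\ell$ have total probability at most $1/T$. Since $0\le G\le KT$,
$$\mathbb EG(b_k)\le(128K^3Q_k)^\gamma\,\mathbb EG(\lambda)+K.$$

The last term of (EC.7) is therefore at most $(C/F)(\mathbb EG(\lambda)+1)$. For large $T$ we have $F\ge C$, and so $\mathcal R_T=O(\sqrt T+\mathbb E\lambda)$. Finally, $F\le2T^{1/\nu}$ gives
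$$\lambda\le256K^3F^6Q_1^2\,T^{1/2+1/\gamma}=O(T^{1/2+\varepsilon}).$$
Smaller $T$ are covered by enlarging the constant. ∎

## Proof of Theorem 3

Suppose a policy has regret at most $R\le T/100$ on every sequence. Here profit equals sales minus outdates.

*Step 1: forcing a pause.* Under zero demand, the policy places at most $R+1$ orders in expectation. Each order stays in the position for six periods, exactly one of which is $1$ modulo $6$. So there is a multiple of six, $t_0\le12R+12$, such that the position in period $t_0+1$ is zero with probability at least $1/2$.

Set demand to zero through period $t_0$. Level 1 loses $t_0/6$ in these periods and orders again in period $t_0+1$. Relabel period $t_0$ as period 0, which leaves $T'\ge T/2$ periods.

*Step 2: the demand.* Let $\eta=\log^{-3}T$ and $J=\lceil\log_2(T+6)\rceil$. Let $\zeta\le1/4$ be a small constant. Attach an independent Laplace variable of scale $c_1/J$ to each dyadic subinterval of $[1,2^J]$, and let $X_t$ be the sum over the intervals containing $t$. For $c_1$ small, a Chernoff bound gives $\mathbb P(\max_t|X_t|>\zeta/2)\le T^{-3}$.

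*Events* occur in periods $0=\tau_0<\tau_1<\cdots$. The gaps are independent, and equal 2 with probability $0.9$ and 3 otherwise. Demand is zero outside events. At event $i\ge1$ it is one, unless $i\ge2$ and $\tau_i-\tau_{i-2}=6$. In that case it is Bernoulli with mean
$$\pi\big(X_{\tau_i}+\eta\mathbf 1\{i\text{ even}\}\big),\qquad \pi(x)=\tfrac12+\max\{-\zeta,\min\{x,\zeta\}\}.$$

A unit ordered just after event $i$ misses event $i+1$, and is sold or expires at event $i+2$. So level 1 follows the even events.

Divide the policy's play into *rounds*, each beginning just after an event with no stock in the system. A round is *regular* if the policy orders at once, and it then ends two events later. Otherwise it is *irregular*, and ends with the next sale or at the horizon. An irregular round that ends in a sale lasts at least five periods. If a unit is outstanding initially, treat the time until the first sale as irregular; this changes the bounds by $O(1)$.

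*Step 3: profit accounting.* Condition on $X$. A regular round lasts $4.2$ periods on average. If it follows an even event in period $t<T'$, its mean profit is $0.99+\kappa_t$, where
$$\kappa_t=0.02\big(\pi(X_{t+6}+\eta)-\tfrac12\big).$$
Set $\kappa_t=0$ for $t\ge T'$. Let $u(s)$ be the probability of an even event in period $s$, and define
$$V(t)=\sum_{s\ge0}u(s)\kappa_{t+s}-\frac{0.99}{4.2}\,t.$$
The renewal sequence $u$ converges geometrically, so $\sum_s|u(s+1)-u(s)|<\infty$. For small $\zeta$ we therefore have $0.225\le V(t)-V(t+1)\le0.25$.

The *excess* of a round $(t,t']$ is its profit plus $V(t')-V(t)$. There are three cases.

- A regular round after an even event has mean excess zero.
- A regular round after an odd event has mean excess at most zero. It equals $-0.02\eta$ when $\max|X_t|\le\zeta/2$.
- An irregular round has excess at most $-0.025$ times its length.

Let $T_{\rm irr}$ be the time spent in irregular rounds, and $N_{\rm odd}$ the number of regular rounds after odd events. Summing excesses for the policy and for level 1 gives
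$$R+t_0/6\ \ge\ 0.025\,\mathbb ET_{\rm irr}+0.02\,\eta\,\mathbb EN_{\rm odd}-O(1). \tag{EC.8}$$

*Step 4: parity stays hidden.* Condition on the policy's random seed. In an irregular round, the first order arrives $a\ge5$ periods after the opening event, and $a$ is determined when the round begins. Put $\tau=a+1$ if $a\in\{5,7\}$, and $\tau=a$ otherwise. Call the round *marked* if that unit is sold at lag $\tau$. Since gaps are at least two, this happens exactly when there is an event with positive demand at that lag.

For $\tau=6$ and for every $\tau\ge8$, an event of either parity can occur at lag $\tau$. By the renewal theorem, these probabilities are bounded away from zero. So, given $X$ and the past, the round is marked and ends with a prescribed parity with probability at least some $c_2>0$.

Every ordered unit meets an event while on hand, so it is sold with conditional probability at least $1/4$. It follows that, with probability $1-O(T^{-2})$, there is no run of $C\log T$ orders in irregular rounds without a marked round.

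Call an observed history, ending at the start of a round, *eligible* if it contains a marked round followed by at most $C\log T$ orders in irregular rounds. We claim that, given an eligible history, the current event is odd with probability at least some $c_3>0$.

Let the last marked round end in period $t_1$, and let the history end in period $t$. Fix the gaps in $(t_1,t]$. Reversing the parity at $t_1$ reverses all later parities, and it changes the probability of the marked round by a factor of at least $c_2$.

The likelihood of the observations in $(t_1,t]$ involves $X$ only at events where the policy had a unit on hand. It is restored exactly by adding $\eta$ to $X$ at those events that were even, and subtracting $\eta$ at those that were odd.

Consecutive regular rounds share a parity, and each other order meets at most two events. So this shift can be taken to be zero through $t_1$ and constant on each of $O(\log T)$ later intervals. It is produced by shifting $O(J\log T)$ Laplace variables by $\pm\eta$. Their joint density changes by a factor of at most $\exp(O(\eta J^2\log T))=O(1)$. Integrating over $X$ and summing over the gaps proves the claim.

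*Step 5: conclusion.* With probability at least $1/2$, play begins with an irregular round and an empty system. That round either lasts at least $T'/2$ periods, or is marked by period $T'/2+1$ with probability at least $c_2$. In the latter case, outside an event of probability $O(T^{-2})$, every later round starts from an eligible history.

Regular rounds last at most six periods, and the history determines whether a round is regular. Step 4 therefore gives $\mathbb ET_{\rm irr}+\mathbb EN_{\rm odd}\ge cT$. By (EC.8) and $t_0\le12R+12$, we obtain $3R\ge c\,\eta T-O(1)$. ∎
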